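# A Short Convergence Proof for High-Order Tensor Completion via Scaled Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work revisits the recovery of an order-$d$ tensor of low t-SVD rank from randomly observed entries. Scaled gradient descent (ScaledGD) has been reported to solve this problem at a linear rate that does not depend on the condition number. The existing proofs, including the one for matrices, follow the two factors under an optimal alignment that changes at every step. We give a short proof that follows only their product. It rests on a scalar inequality, which shows that the scaled projection never increases the Frobenius error of the product. The only probabilistic tool is the matrix Bernstein inequality. The argument also improves the contraction factor from $1-0.6\eta$ to $1-0.95\eta$. For the Fourier transform, it lowers the order of the required sampling rate by a factor $(n_3\cdots n_d)^2$.

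## 1 Introduction

Videos, hyperspectral images and brain scans are naturally stored as tensors, often with many entries missing. Tensor completion fills in these entries under a low-rank model. In the model given by the tensor singular value decomposition (t-SVD), a fixed linear transform is applied along modes $3,\dots,d$, and every transformed frontal slice has low rank (Kilmer et al., 2013; Qin et al., 2022). Entries are sampled before the transform, so the slices cannot be completed separately.

Anonymous (n.d.), which we call the source paper, applies the ScaledGD method of Tong et al. (2021) to this problem. Its main result, Theorem 2, asserts linear convergence from a spectral initialization at a rate free of the condition number. The proof measures progress by a distance between factors, minimized over all invertible alignments. This requires showing that an optimal alignment exists, using its stationarity condition, comparing the distance with the Frobenius error in both directions, and bounding the many terms of an expanded square. Several of these steps are imported from Tong et al. (2021) and Wu (2026).

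Our aim is to remove this machinery. The gradient step has a simple expression in terms of the product $X=LR^*$. The obstacle is the projection that follows it. That step shrinks the rows and columns of $X$ simultaneously, so it is not a Euclidean projection, and earlier work controls it in the aligned distance. We show that it cannot increase $\|X-X_\star\|_F$, wherever $X$ lies. The whole induction can then be run on this one number. The factor distance is bounded once, at the end, with an explicit alignment.

We obtain both conclusions of the source theorem, with its constants, step sizes and sampling condition (Corollary 2). The printed statement needs three clarifications, concerning the incoherence basis, rank-deficient slices and the scale of the transform. We state them in Section 4, and Section 5 shows that the statement is false or undefined without them. None of them changes anything for the Fourier transform with slices of equal rank.

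**Outline.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the theorem and deduces it from four lemmas. Section 5 gives the counterexamples and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Related Work

The algorithm, the scaled projection and the aligned distance are those of Tong et al. (2021), who treated matrices. Wu (2026) carried their analysis to third-order tensors, and the source paper carries it to order $d$. These are the closest works, and we know of no other route to the theorem. For matrices, the sampling condition of Tong et al. (2021) is better than that of the source paper, and than ours, by up to a logarithmic factor.

Following the product is familiar when no projection is present. Jia et al. (2023) do so for matrix factorization. Li & Huang (2026) do so in the first phase of their analysis of matrix sensing, before returning to the aligned distance. It is also the usual viewpoint for Riemannian gradient descent, and our estimates (11) and (13) are versions of bounds of Wei et al. (2016). Cai et al. (2026) reach near-optimal sample sizes for matrix completion with Riemannian methods, using a different algorithm and initialization.

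Our use of the matrix Bernstein inequality follows Recht (2011) and Chen (2015). Lemma 8 adapts a deterministic inequality of Chen & Li (2019), which builds on Bhojanapalli & Jain (2014). It replaces Lemma 16 of the source paper, whose proof exchanges the transform with an entrywise product; that exchange is not valid for the Fourier transform. The ingredient that we believe to be new is the projection bound of Lemma 3.

## 3 Notations and Preliminaries

Write $n_{(1)}=n_1\vee n_2$, $n_{(2)}=n_1\wedge n_2$ and $J=n_3\cdots n_d$. For matrices, $\|\cdot\|$ is the spectral norm, $\dagger$ the pseudoinverse, $\circ$ the entrywise product, and $\langle A,D\rangle=\operatorname{tr}(A^*D)$.

Let $\Phi\in\mathbb C^{J\times J}$ be the Kronecker product of the transform matrices. As in the source paper, $\Phi^*\Phi=\ell I$ for some $\ell>0$. Then $W=\Phi/\sqrt\ell$ is unitary, and we set
$$\rho=\max_{k,s}|W_{ks}|^2\le1.$$
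The discrete Fourier transform (DFT) has $\ell=J$ and $\rho=1/J$. The discrete cosine transform (DCT) has $\ell=1$ and $\rho\le2^{d-2}/J$.

A tensor $\mathcal A$ with frontal slices $\mathcal A^{(1)},\dots,\mathcal A^{(J)}$ is represented by the block-diagonal matrix
$$A=\operatorname{diag}(A_1,\dots,A_J),\qquad A_k=\sum_s\Phi_{ks}\mathcal A^{(s)}.$$
The t-product $*_{\mathfrak L}$, conjugate transpose, inverse and t-SVD are the corresponding matrix operations on each block. Let $A[i]$ be the concatenation of the $i$-th rows of all the blocks, and put $\|A\|_{\rm row}=\max_i\|A[i]\|_2$. For block-diagonal $D$,
$$\|A\|_F=\sqrt\ell\,\|\mathcal A\|_F,\qquad \|A[i]\|_2=\sqrt\ell\,\|\mathcal A(i,:,\dots,:)\|_F,\qquad \|AD\|_{\rm row}\le\|A\|_{\rm row}\|D\|.\tag{1}$$

For an entry position $\omega=(i,j,s)$, let $Z_\omega$ have blocks $W_{ks}e_ie_j^*$, $k=1,\dots,J$. These matrices form an orthonormal basis of the block-diagonal matrices with $n_1\times n_2$ blocks, and $A=\sqrt\ell\sum_\omega\mathcal A_\omega Z_\omega$. We work over $\mathbb C$ throughout.

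## 4 Main Results

### 4.1 Problem Formulation

The unknown tensor $\mathcal X_\star$ has t-SVD rank $r$ and compact t-SVD $X_\star=U_\star S_\star V_\star^*$. Its factors are $L_\star=U_\star S_\star^{1/2}$ and $R_\star=V_\star S_\star^{1/2}$. Let $\sigma_1$ and $\sigma$ be the largest and the smallest nonzero singular value of $X_\star$, and let $\kappa=\sigma_1/\sigma$. The source paper writes $\bar\sigma_{s_r}(\mathcal X_\star)$ for $\sigma$.

Each position belongs to the observed set $\Omega$ independently with probability $p$. With $\xi_\omega=p^{-1}\mathbf 1\{\omega\in\Omega\}-1$, the operator $p^{-1}\mathcal P_\Omega-\mathcal I$ is represented by
$$\mathcal H(A)=\sum_\omega\xi_\omega\langle Z_\omega,A\rangle Z_\omega .$$
Reading off the $k$-th block gives
$$\mathcal H(A)_k=\sum_{m=1}^J\Xi_{km}\circ A_m,\qquad \Xi_{km}=\sum_{i,j,s}\xi_{ijs}W_{ks}\overline{W_{ms}}\,e_ie_j^*.\tag{2}$$

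**Definition 1** (Incoherence). The tensor $\mathcal X_\star$ is $\mu$-incoherent if
$$\|U_\star\|_{\rm row}\le\sqrt{\mu r/n_1}\quad\text{and}\quad\|V_\star\|_{\rm row}\le\sqrt{\mu r/n_2}.$$

In tensor notation this is $\|\mathcal U_\star\|_{2,\infty}\le\sqrt{\mu r/(n_1\ell)}$, and likewise for $\mathcal V_\star$. It is the condition used in the proofs of the source paper, and for the DFT it coincides with Definition 13 there. Since $\|U_\star\|_F^2=Jr$, it implies $J\le\mu$.

If block $k$ of $X_\star$ has rank $r_k<r$, we keep only $r_k$ columns in that block of every factor, true or estimated. Thus $S_\star$ is invertible, as the source proof also requires. Deleting columns preserves the bounds in Definition 1.

**Definition 2** (Distance metric; Tong et al., 2021; Wu, 2026). For a pair of factors $\mathcal F=(\mathcal L,\mathcal R)$,
$$\operatorname{dist}^2(\mathcal F,\mathcal F_\star)=\frac1\ell\inf_\Gamma\Big(\|(L\Gamma-L_\star)S_\star^{1/2}\|_F^2+\|(R\Gamma^{-*}-R_\star)S_\star^{1/2}\|_F^2\Big),$$
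where $\Gamma$ ranges over the representations of invertible tensors.

### 4.2 The Algorithm

Fix a radius $B=C_B\sqrt{\mu r/\ell}\,\sigma_1$ with $C_B\ge1$, and put $\beta=\sqrt\ell B=C_B\sqrt{\mu r}\,\sigma_1$. Given factors with product $\widetilde X=\widetilde L\widetilde R^*$, the scaled projection $\mathcal P_B$ multiplies $\widetilde L[i]$ by $a_i$ and $\widetilde R[j]$ by $b_j$, where
$$a_i=1\wedge\frac{\beta}{\sqrt{n_1}\,\|\widetilde X[i]\|_2},\qquad b_j=1\wedge\frac{\beta}{\sqrt{n_2}\,\|\widetilde X^*[j]\|_2}.$$
A zero denominator gives the multiplier $1$. In our notation, Algorithm 2 of the source paper is as follows.

> **Algorithm 1** ScaledGD for order-$d$ tensor completion
>
> **Spectral initialization.** Let $U_0S_0V_0^*$ be the SVD of $X_\star+\mathcal H(X_\star)$, truncated to rank $r_k$ in block $k$. Set $(L_0,R_0)=\mathcal P_B(U_0S_0^{1/2},V_0S_0^{1/2})$.
>
> **Scaled gradient updates.** With $E_t=L_tR_t^*-X_\star$ and $G_t=E_t+\mathcal H(E_t)$, set
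> $$\widetilde L_{t+1}=L_t-\eta G_tR_t(R_t^*R_t)^{-1},\qquad \widetilde R_{t+1}=R_t-\eta G_t^*L_t(L_t^*L_t)^{-1},\tag{3}$$
> and $(L_{t+1},R_{t+1})=\mathcal P_B(\widetilde L_{t+1},\widetilde R_{t+1})$.

**Theoretical guarantees.** We prove the following strengthening of the source theorem.

**Theorem 1.** *Let $\mathcal X_\star$ be $\mu$-incoherent, and let $C_B\ge1$, $0<\eta\le2/3$ and $0<\epsilon\le0.01$. Assume that*
$$p\ge\frac{4000\,C_B^4}{\epsilon^2}\cdot\frac{\rho\,\mu^2r^2\kappa^4\log(n_{(1)}J)}{n_{(2)}}.\tag{4}$$
*With probability at least $1-8(n_{(1)}J)^{-10}$, all iterates are well defined and, for every $t\ge0$,*
$$\tfrac12\operatorname{dist}(\mathcal F_t,\mathcal F_\star)\le\|\mathcal L_t*_{\mathfrak L}\mathcal R_t^T-\mathcal X_\star\|_F\le(1-0.95\eta)^t\frac{\epsilon\sigma}{\sqrt\ell}.$$

**Corollary 2** (Theorem 2 of the source paper). *Let $\mathcal X_\star$ be $\mu$-incoherent, and let $C_B\ge1.02$, $0<\eta\le2/3$ and $n_{(1)}(1\wedge\ell)\ge2$. Assume that*
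$$p\ge C\Big(\frac1\ell\vee\mu r\kappa^4\ell\Big)\frac{\mu r\log(n_{(1)}\ell)}{n_{(2)}}\tag{5}$$
*with $C$ large enough. With probability at least $1-8n_{(1)}^{-10}$, for every $t\ge0$,*
$$\operatorname{dist}(\mathcal F_t,\mathcal F_\star)\le(1-0.6\eta)^t\,0.02\sigma,\qquad\|\mathcal L_t*_{\mathfrak L}\mathcal R_t^T-\mathcal X_\star\|_F\le(1-0.6\eta)^t\,0.03\sigma.$$
*For $\ell\ge1$, which includes the DFT and all unitary transforms, $C$ depends only on $C_B$. For $\ell<1$ it also depends on $\ell$.*

*Proof.* Put $C'=C$ if $\ell\ge1$, and $C'=C\ell/\log_2(2/\ell)$ otherwise. In the second case $n_{(1)}\ell\ge2$ gives $\log n_{(1)}\le\log_2(2/\ell)\log(n_{(1)}\ell)$. In both cases, (5) therefore implies
$$p\ge C'\mu^2r^2\kappa^4\log(n_{(1)})/n_{(2)}.$$
Take $\epsilon=0.01(1\wedge\sqrt\ell)$ and $C'\ge8000\,C_B^4/\epsilon^2$. Since $p\le1$, we have $J\le\mu\le n_{(1)}$, and so $\log(n_{(1)}J)\le2\log n_{(1)}$. As $\rho\le1$, condition (4) holds. Theorem 1 now applies, and $\epsilon/\sqrt\ell\le0.01$. □

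### 4.3 Proof Outline

The assumptions of Theorem 1 are in force here and in the Appendix. Call $X$ *flat* if
$$\|X\|_{\rm row}\le\beta/\sqrt{n_1}\quad\text{and}\quad\|X^*\|_{\rm row}\le\beta/\sqrt{n_2}.$$
By (1) and incoherence, $X_\star$ is flat. The first lemma is what allows us to follow only the product.

**Lemma 3** (Projection). *For any factors $\widetilde L,\widetilde R$, let $(L,R)=\mathcal P_B(\widetilde L,\widetilde R)$. Then $LR^*$ is flat and*
$$\|LR^*-X_\star\|_F\le\|\widetilde L\widetilde R^*-X_\star\|_F.$$

The next lemma contains all the randomness. Put $P_\star=U_\star U_\star^*$, $Q_\star=V_\star V_\star^*$ and
$$\delta=\frac{\epsilon}{11\,C_B^2\kappa^2\sqrt{\mu r}},\qquad\lambda=\delta\sqrt{\frac{n_1n_2}{\mu r}}.$$

**Lemma 4** (Sampling). *With probability at least $1-8(n_{(1)}J)^{-10}$, the following hold for all $k,m$ and all block-diagonal $A$:*
$$\|\Xi_{km}\|\le\lambda,\tag{6}$$
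$$\|\mathcal H(AQ_\star)Q_\star\|_F\vee\|P_\star\mathcal H(P_\star A)\|_F\le\delta\|A\|_F,\tag{7}$$
$$\|\mathcal H(X_\star)\|\le\delta\sigma_1.\tag{8}$$

On this event, a gradient step contracts the error.

**Lemma 5** (Contraction). *Assume (6) and (7). If $L_tR_t^*$ is flat and $\|E_t\|_F\le\epsilon\sigma$, then (3) is well defined and*
$$\|\widetilde L_{t+1}\widetilde R_{t+1}^*-X_\star\|_F\le(1-0.95\eta)\|E_t\|_F.$$

The last lemma passes from the product back to the factors.

**Lemma 6** (Distance). *If $\|LR^*-X_\star\|\le\sigma/2$, then $\operatorname{dist}(\mathcal F,\mathcal F_\star)\le2\|LR^*-X_\star\|_F/\sqrt\ell$.*

*Proof of Theorem 1.* Work on the event of Lemma 4, and let $\widetilde X_0=U_0S_0V_0^*$. By the Eckart–Young theorem in each block, $\widetilde X_0$ is at least as close to $X_\star+\mathcal H(X_\star)$ in spectral norm as $X_\star$ is. Hence $\|\widetilde X_0-X_\star\|\le2\delta\sigma_1$ by (8). This difference has rank at most $2Jr\le2\mu r$, so
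$$\|\widetilde X_0-X_\star\|_F\le2\sqrt{2\mu r}\,\delta\sigma_1\le\epsilon\sigma.$$
Applying Lemmas 3 and 5 alternately shows that every $L_tR_t^*$ is flat and that $\|E_t\|_F\le(1-0.95\eta)^t\epsilon\sigma$. Lemma 6 and (1) finish the proof. □

## 5 Counterexamples to the Literal Statement

The following examples justify the three clarifications. They play no part in the proof.

### 5.1 The Incoherence Basis

Definition 13 of the source paper tests $\mathcal U_\star$ against tensors with a single unit entry in the original domain. It therefore reads $\sum_k|\Phi_{k1}|^2\|e_i^*U_{\star,k}\|_2^2\le\mu r/n_1$. For the DCT this is too weak.

Take $J\ge4$, $n_1=n_2=n$, $p=1$ and $C_B=1.02$, and let every block of $X_\star$ be $\mathbf 1\mathbf 1^*/n$. The printed definition holds with $\mu=r=\kappa=1$, and (5) holds for large $n$. Every projected iterate has Frobenius norm at most $B=1.02$. Since $\|\mathcal X_\star\|_F=\sqrt J\ge2$, the iterates cannot converge to $\mathcal X_\star$.

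### 5.2 Rank-Deficient Slices

Suppose that $r_k<r$ for some $k$, and that $r$ columns are kept in every block. At $p=1$, block $k$ of $R_0$ has a zero column. The inverse in (3) then does not exist.

### 5.3 The Scale of the Transform

If $n_{(1)}\ell\le1$, condition (5) allows every $p>0$, so some lower bound on $n_{(1)}\ell$ is needed. Even with $n_{(1)}\ell\ge2$, no single $C$ works for all $\ell<1$.

To see this, fix $C$ and take $J=1$, $\ell=\kappa^{-2}$, $p=1/2$, $C_B=2$ and $n_1=n_2=n=h\kappa^2$. Here $h$ is an even integer with $4C\log(h)/h\le1/2$. Let $X_\star=\kappa uu^*+vv^*$, where $u\perp v$ have entries $\pm n^{-1/2}$. Then $\mu=1$, $r=2$, and (5) holds. Let $\kappa\to\infty$ through the integers.

The matrix $N=\mathcal H(X_\star)$ is $X_\star$ with independent random signs. The matrix Bernstein and Chebyshev inequalities give $\|N\|=O(\sqrt{\log n})$ and $\|Nu\|_2^2\to1/h$ in probability. Put $Y=X_\star+N$. The rows and columns of $\widetilde X_0$ are no longer than those of $Y$, which are at most twice as long as those of $X_\star$. So the initial projection does nothing.

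Let $Q$ project onto the row space of $\widetilde X_0$. Then $E_0=N-Y(I-Q)$ and $\|Y(I-Q)\|\le\|N\|$. Also $u^*E_0(I-Q)=-\kappa u^*(I-Q)$, so $\|(I-Q)u\|_2\le2\|N\|/\kappa$. Therefore
$$\|E_0\|_F\ge\|Nu\|_2-2\|N\|^2/\kappa\longrightarrow h^{-1/2}\quad\text{in probability}.$$
The claimed bound at $t=0$ is $\|E_0\|_F\le0.03/\kappa$, which tends to zero.

## 6 Conclusion

The scaled projection does not increase the Frobenius error of the product. Given this fact, the convergence of ScaledGD for tensor completion follows from an exact recursion for the product and the matrix Bernstein inequality. Optimal alignments are not needed, and the order $d$ enters only through $J$ and $\rho$.

## References

Anonymous. Fast and provable low-rank high-order tensor completion via scaled gradient descent. Manuscript under double-blind review, n.d.

Srinadh Bhojanapalli and Prateek Jain. Universal matrix completion. In *International Conference on Machine Learning*, 2014.

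Jian-Feng Cai, Xiliang Lu, and Juntao You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

Ji Chen and Xiaodong Li. Model-free nonconvex matrix completion: Local minima analysis and applications in memory-efficient kernel PCA. *Journal of Machine Learning Research*, 20:1–39, 2019.

Yudong Chen. Incoherence-optimal matrix completion. *IEEE Transactions on Information Theory*, 61(5):2909–2923, 2015.

Xixi Jia, Hailin Wang, Jiangjun Peng, Xiangchu Feng, and Deyu Meng. Preconditioning matters: Fast global convergence of non-convex matrix factorization via scaled gradient descent. In *Advances in Neural Information Processing Systems*, 2023.

Misha E. Kilmer, Karen Braman, Ning Hao, and Randy C. Hoover. Third-order tensors as operators on matrices: A theoretical and computational framework with applications in imaging. *SIAM Journal on Matrix Analysis and Applications*, 34(1):148–172, 2013.

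Zhenxuan Li and Meng Huang. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060, 2026.

Wenjin Qin, Hailin Wang, Feng Zhang, Jianjun Wang, Xin Luo, and Tingwen Huang. Low-rank high-order tensor completion with applications in visual data. *IEEE Transactions on Image Processing*, 31:2433–2448, 2022.

Benjamin Recht. A simpler approach to matrix completion. *Journal of Machine Learning Research*, 12:3413–3430, 2011.

Tian Tong, Cong Ma, and Yuejie Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *Journal of Machine Learning Research*, 22(150):1–63, 2021.

Joel A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

Ke Wei, Jian-Feng Cai, Tony F. Chan, and Shingyu Leung. Guarantees of Riemannian optimization for low rank matrix recovery. *SIAM Journal on Matrix Analysis and Applications*, 37(3):1198–1222, 2016.

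Tong Wu. Guaranteed nonconvex low-rank tensor estimation via scaled gradient descent. *Journal of Machine Learning Research*, 27(9):1–90, 2026. arXiv:2501.01696.

## A Proof of Main Result

### A.1 Technical Lemmas

Apart from Weyl's inequality and the Eckart–Young theorem, the following is the only result we quote.

**Lemma 7** (Matrix Bernstein; Tropp, 2012, Theorem 1.6). *Let $T_\omega$ be finitely many independent, mean-zero $d_1\times d_2$ random matrices. Suppose that $\|T_\omega\|\le b$ almost surely and $\|\sum\mathbb E\,T_\omega T_\omega^*\|\vee\|\sum\mathbb E\,T_\omega^*T_\omega\|\le v$. Then, for $x>0$,*
$$\mathbb P\Big(\Big\|\sum T_\omega\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).$$

**Lemma 8.** *Assume (6). For block-diagonal $A,K,D$ of compatible sizes,*
$$\|\mathcal H(AK^*)D\|_F\le\lambda\|A\|_{\rm row}\big(\|K\|_{\rm row}\|D\|_F\wedge\|K\|_F\|D\|_{\rm row}\big).$$

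*Proof.* List the columns of all blocks of $A$ as $x_\alpha$. Let $y_\alpha$ be the matching column of $K$, and $m(\alpha)$ the index of their block. For a column $z$ of $D_k$, formula (2) gives
$$\mathcal H(AK^*)_k\,z=\sum_\alpha x_\alpha\circ\big(\Xi_{k,m(\alpha)}(\bar y_\alpha\circ z)\big).$$
By Cauchy–Schwarz in each coordinate and then (6), the squared norm of this vector is at most $\lambda^2\|A\|_{\rm row}^2\sum_\alpha\|y_\alpha\circ z\|_2^2$. Sum over the columns $z$ of all blocks of $D$. The claim follows from
$$\sum_{\alpha,z}\|y_\alpha\circ z\|_2^2=\sum_j\|K[j]\|_2^2\,\|D[j]\|_2^2.\qquad\square$$

### A.2 Proof of Lemma 3

We first show that, for $a,b\in(0,1]$ and $x,y\in\mathbb C$,
$$|abx-y|^2-|x-y|^2\le\big(|y|^2-a^2|x|^2\big)\log\frac1a+\big(|y|^2-b^2|x|^2\big)\log\frac1b.\tag{9}$$
For $0<c\le1$, the inequalities $2\tanh(s/2)\le s\le\sinh s$ at $s=\log(1/c)$ read
$$\frac{2(1-c)}{1+c}\le\log\frac1c\le\frac{1-c^2}{2c}.\tag{10}$$
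Put $c=ab$. Using $2|x||y|\le\frac{1+c}2|x|^2+\frac2{1+c}|y|^2$, we get
$$|cx-y|^2-|x-y|^2=2(1-c)\operatorname{Re}(\bar xy)-(1-c^2)|x|^2\le\frac{2(1-c)}{1+c}|y|^2-\frac{1-c^2}2|x|^2.$$
By the left half of (10), the coefficient of $|y|^2$ is at most $\log\frac1a+\log\frac1b$. By $a^4+b^4\ge2c^2$ and the right half of (10), applied at $a^2$ and at $b^2$,
$$\frac{1-c^2}2\ge\frac{1-a^4}4+\frac{1-b^4}4\ge a^2\log\frac1a+b^2\log\frac1b.$$
This proves (9).

The product $X=LR^*$ arises from $\widetilde X=\widetilde L\widetilde R^*$ by multiplying entry $(i,j)$ of every block by $a_ib_j$. Thus $\|X[i]\|_2\le a_i\|\widetilde X[i]\|_2\le\beta/\sqrt{n_1}$. The same argument applies to columns, so $X$ is flat. Summing (9) over all entries of all blocks gives
$$\begin{aligned}\|X-X_\star\|_F^2-\|\widetilde X-X_\star\|_F^2\le{}&\sum_i\big(\|X_\star[i]\|_2^2-a_i^2\|\widetilde X[i]\|_2^2\big)\log\frac1{a_i}\\&+\sum_j\big(\|X_\star^*[j]\|_2^2-b_j^2\|\widetilde X^*[j]\|_2^2\big)\log\frac1{b_j}.\end{aligned}$$
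If $a_i=1$, the $i$-th term vanishes. Otherwise $a_i\|\widetilde X[i]\|_2=\beta/\sqrt{n_1}\ge\|X_\star[i]\|_2$, and the term is nonpositive. The same holds for each $j$. □

### A.3 Proof of Lemma 4

Put $\tau=\rho\mu r/n_{(2)}$. Consider fixed $d_1\times d_2$ matrices $M_\omega$ for which $\max\|M_\omega\|$, $\|\sum M_\omega M_\omega^*\|$ and $\|\sum M_\omega^*M_\omega\|$ are all at most $\tau$. Since $|\xi_\omega|\le1/p$ and $\mathbb E\xi_\omega^2\le1/p$, Lemma 7 applies with $b=v=\tau/p$. With $\delta\le1$ and (4), it gives
$$\mathbb P\Big(\Big\|\sum\xi_\omega M_\omega\Big\|\ge\delta\Big)\le(d_1+d_2)\,e^{-3p\delta^2/(8\tau)}\le(d_1+d_2)(n_{(1)}J)^{-12}.$$
We make three choices of $M_\omega$, with $\omega=(i,j,s)$.

**Bound (6).** Take $M_\omega=\sqrt{\mu r/(n_1n_2)}\,W_{ks}\overline{W_{ms}}\,e_ie_j^*$. Its norm is at most $\tau$, because $\mu r\ge1$. Since $\sum_s|W_{ks}W_{ms}|^2\le\rho$, the two sums have norms at most $\rho\mu r/n_1$ and $\rho\mu r/n_2$.

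**Bound (7).** Let $\Pi$ be the orthogonal projector $A\mapsto AQ_\star$ on the $n_1n_2J$-dimensional space of block-diagonal matrices. Take the positive semidefinite operators $M_\omega=\langle\Pi Z_\omega,\cdot\rangle\,\Pi Z_\omega$. Then $\sum M_\omega=\Pi$, $\sum\xi_\omega M_\omega=\Pi\mathcal H\Pi$, and
$$\|M_\omega\|=\|Z_\omega Q_\star\|_F^2\le\rho\|V_\star[j]\|_2^2\le\tau.$$
It follows that $\sum M_\omega^2\preceq\tau\Pi$. The projector $A\mapsto P_\star A$ is handled in the same way.

**Bound (8).** Take $M_\omega=\sigma_1^{-1}\langle Z_\omega,X_\star\rangle Z_\omega$. We have $\|Z_\omega\|\le\sqrt\rho$, and Cauchy–Schwarz gives
$$|\langle Z_\omega,X_\star\rangle|\le\sqrt\rho\sum_k|(X_{\star,k})_{ij}|\le\sqrt\rho\,\sigma_1\|U_\star[i]\|_2\|V_\star[j]\|_2.$$
Hence $\|M_\omega\|\le\tau$. The matrix $\sum M_\omega M_\omega^*$ is diagonal, and its $i$-th entry in block $k$ is
$$\sigma_1^{-2}\sum_{j,s}|W_{ks}|^2|\langle Z_{ijs},X_\star\rangle|^2\le\rho\,\sigma_1^{-2}\|X_\star[i]\|_2^2\le\tau.$$
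The bound on $\sum M_\omega^*M_\omega$ is symmetric.

The dimension factors of all these events add up to $(J^2+J)(n_1+n_2)+4n_1n_2J\le8(n_{(1)}J)^2$. A union bound completes the proof. □

### A.4 Proof of Lemma 5

Drop the index $t$ and write $X=LR^*$. Block $k$ of $X$ has rank at most $r_k$. By Weyl's inequality it has rank exactly $r_k$, and $\|X^\dagger\|\le2/\sigma$. So $L$ and $R$ have full column rank, and (3) is well defined. Moreover $X^\dagger=R(R^*R)^{-1}(L^*L)^{-1}L^*$, and the orthogonal projectors onto the column and row spaces of $X$ are
$$P=XX^\dagger=L(L^*L)^{-1}L^*,\qquad Q=X^\dagger X=R(R^*R)^{-1}R^*.$$

**Bound on the sampling error.** We have $Q(I-Q_\star)=X^\dagger E(I-Q_\star)$ and $Q_\star(I-Q)=-X_\star^\dagger E(I-Q)$. Therefore
$$\|Q-Q_\star\|_F=\|Q(I-Q_\star)-(I-Q)Q_\star\|_F\le3\|E\|_F/\sigma.\tag{11}$$
Flatness and (1), applied to $P=XX^\dagger$, $Q=X^*(X^\dagger)^*$ and $Q_\star=X_\star^*(X_\star^\dagger)^*$, give
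$$\|E\|_{\rm row}\le\frac{2\beta}{\sqrt{n_1}},\quad\|P\|_{\rm row}\le\frac{2\beta}{\sigma\sqrt{n_1}},\quad\|Q\|_{\rm row}\le\frac{2\beta}{\sigma\sqrt{n_2}},\quad\|Q_\star\|_{\rm row}\le\frac{\beta}{\sigma\sqrt{n_2}}.$$
Since $E(I-Q_\star)=X(I-Q_\star)=PE(I-Q_\star)$, we can write
$$\mathcal H(E)Q=\mathcal H(EQ_\star)Q_\star+\mathcal H(EQ_\star)(Q-Q_\star)+\mathcal H\big(PE(I-Q_\star)\big)Q.$$
Use (7) for the first term. For the other two, use Lemma 8 with $(A,K)=(E,Q_\star)$ and $(A,K)=(P,(I-Q_\star)E^*)$. This yields
$$\begin{aligned}\|\mathcal H(E)Q\|_F&\le\delta\|E\|_F+\lambda\|E\|_{\rm row}\|Q_\star\|_{\rm row}\|Q-Q_\star\|_F+\lambda\|P\|_{\rm row}\|E\|_F\|Q\|_{\rm row}\\&\le\Big(\delta+\frac{10\lambda\beta^2}{\sigma^2\sqrt{n_1n_2}}\Big)\|E\|_F=\Big(\delta+\frac{10\epsilon}{11}\Big)\|E\|_F.\end{aligned}$$
The operator $A\mapsto\mathcal H(A^*)^*$ has the form (2) with the matrices $\Xi_{km}^*$. So the same argument, applied to conjugate transposes, bounds $P\mathcal H(E)$. As $\delta\le\epsilon/11$,
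$$\|\mathcal H(E)Q\|_F\vee\|P\mathcal H(E)\|_F\le\epsilon\|E\|_F.\tag{12}$$

**Contraction.** We have $(I-P)E=-(I-P)X_\star$ and $E(I-Q)=-X_\star(I-Q)$. Together with $X_\star=X_\star X_\star^\dagger X_\star$, these give
$$\|(I-P)E(I-Q)\|_F=\|(I-P)EX_\star^\dagger E(I-Q)\|_F\le\epsilon\|E\|_F.\tag{13}$$
Multiplying the two updates in (3) gives $\widetilde L\widetilde R^*=X-\eta(GQ+PG)+\eta^2GX^\dagger G$. Substituting $G=E+\mathcal H(E)$ in the linear term, we obtain
$$\begin{aligned}\widetilde L\widetilde R^*-X_\star={}&\big[(1-\eta)(E-PEQ)+(1-2\eta)PEQ\big]+\eta(I-P)E(I-Q)\\&-\eta\big(\mathcal H(E)Q+P\mathcal H(E)\big)+\eta^2(GQ)X^\dagger(PG).\end{aligned}$$
The two terms in the bracket are orthogonal, and $|1-2\eta|\le1-\eta$ because $\eta\le2/3$. So the bracket has Frobenius norm at most $(1-\eta)\|E\|_F$. By (12), both $GQ$ and $PG$ have Frobenius norm at most $(1+\epsilon)\|E\|_F$. Combining these facts with (12), (13) and $\|X^\dagger\|\|E\|_F\le2\epsilon$,
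$$\|\widetilde L\widetilde R^*-X_\star\|_F\le\big(1-\eta+3\eta\epsilon+2\eta^2\epsilon(1+\epsilon)^2\big)\|E\|_F\le(1-\eta+5\eta\epsilon)\|E\|_F.$$
Since $\epsilon\le0.01$, the lemma follows. □

### A.5 Proof of Lemma 6

Let $X=LR^*$, $E=X-X_\star$ and
$$M=(U_\star^*L)(R^*V_\star)=S_\star\big(I+S_\star^{-1}U_\star^*EV_\star\big).$$
Since $\|E\|\le\sigma/2$, the matrix $M$ is invertible and $\|M^{-1}S_\star\|\le2$. Hence the square matrix $U_\star^*L$ is invertible, and $L(U_\star^*L)^{-1}=XV_\star M^{-1}$.

Choose $\Gamma=(U_\star^*L)^{-1}S_\star^{1/2}$. For real factors under the DFT or a real transform, this represents a real tensor, so it is also admissible when the infimum is restricted to real alignments. Using $U_\star=P_\star XV_\star M^{-1}$, we compute
$$(L\Gamma-L_\star)S_\star^{1/2}=(I-P_\star)EV_\star M^{-1}S_\star,\qquad(R\Gamma^{-*}-R_\star)S_\star^{1/2}=E^*U_\star.$$
Therefore
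$$\ell\operatorname{dist}^2(\mathcal F,\mathcal F_\star)\le4\|(I-P_\star)E\|_F^2+\|P_\star E\|_F^2\le4\|E\|_F^2.\qquad\square$$
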